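\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TS}{\mathcal{TS}}
\newcommand{\Aopt}{\mathcal{A}_{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{The Teaching Dimension of Gaussian Kernel Perceptron:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian kernel perceptron has infinitely many parameters, so one aims to teach it approximately. Kumar, Zhang, Singla and Chen showed that, under certain assumptions, $d^{O(\log^2(1/\epsilon))}$ examples in $\R^d$ suffice for accuracy $\epsilon$. We give a short proof of their theorem, with the same learner and teaching set, weaker hypotheses, and an error bound in the RKHS norm. The learner's output is a normalized projection of one feature vector, and the theorem follows by expanding that vector. We also observe that one of the original hypotheses, a smoothness condition, cannot be met for small $\epsilon$. Our proof does not rely on this fact. By a separate construction, we show that for $d\ge2$ the bound on the teaching dimension holds without that condition.
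\end{abstract}

\section{Introduction}

In machine teaching, a teacher who knows a target model selects the data from which a learner is to recover it. The number of examples required is the \emph{teaching dimension}, introduced by \citet{goldman} for learners that may return any consistent hypothesis. \citet{liu} studied it for linear learners that minimize a regularized empirical risk.

As a basic example, consider a homogeneous linear perceptron in the plane. If a point $z\ne0$ is shown with both labels, then zero loss forces the weight vector to be orthogonal to $z$. One more example, which we call the \emph{anchor}, selects its sign. With $r$ features, the same method calls for $r-1$ doubly labelled points and one anchor.

\citet{kumar} applied this method to the Gaussian kernel. Their teacher truncates the Taylor features of the kernel \citep{cotter} and builds the teaching set for the truncated target. Their learner uses the full kernel, and their main result (Theorems 3 and 4 there) says that it still ends up close to the target. The proof studies the learner's solution through minors of a Gram matrix and inverts a second Gram matrix by a Neumann series. It then splits the solution into three components and estimates each. \citet{qian} later showed that regularization reduces the cost of teaching kernel learners. That is a different learner, and we know of no other proof for the unregularized perceptron.

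In this paper, we keep the construction of \citet{kumar} and replace its analysis. Our contributions are listed below and summarized in Table~\ref{tab:results}.

\begin{itemize}
\item We prove their main result from a single identity, Eq.~\eqref{eq:identity}, obtained by expanding the anchor instead of the learner's solution. No matrix is inverted, the tail of the solution is never estimated, and only one of its $r$ coefficients enters. The complete proof is in \S\ref{sec:approx} and \S\ref{sec:error}.
\item We show that their smoothness condition is unsatisfiable for small $\epsilon$. We then recover their bound on the teaching dimension without it, using other teaching points (\S\ref{sec:limits}). These two results are supplementary, and the short proof uses neither.
\end{itemize}

The projection that we use is standard in kernel interpolation, where it gives the power kernel and the Newton basis \citep{mouattamid,muller}. Our step is to apply it to the perceptron's output.

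\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & \citet{kumar} & Theorems~\ref{thm:close} and \ref{thm:main} & Theorem~\ref{thm:free}\\
\midrule
$\epsilon$-approximate TD & $d^{O(L^2)}$ & $d^{O(L^2)}$, same set & $(d+L)^{O(L)}$\\
Closeness to the target & pointwise on $\cX$ & in norm & in norm\\
Learner coefficients assumed bounded & all & one & none\\
Assumptions~\ref{as:orth} and \ref{as:smooth} & used & used & not used\\
\bottomrule
\end{tabular}
\caption{Teaching a Gaussian kernel perceptron, with $L=\log(1/\epsilon)$ and $\epsilon$ small.}
\label{tab:results}
\end{table}

\section{Problem Statement}

\paragraph{Basic definitions}
Data follow a distribution $\cP$ on $\cX\times\{-1,1\}$, where $\cX\subset\R^d$. We rescale the inputs so that the Gaussian kernel is $\cK(x,x')=e^{-\|x-x'\|^2/2}$. Let $\cH$ be its reproducing kernel Hilbert space (RKHS) on $\R^d$, and let $\Phi(x)=\cK(x,\cdot)$. A model $\theta\in\cH$ is a function, with $\theta(x)=\ip{\theta}{\Phi(x)}$ and $\|\Phi(x)\|=1$. Its risk is
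\[
\err(\theta)=\mathbb{E}_{(x,y)\sim\cP}\big[\max(-y\,\theta(x),0)\big].
\]

\paragraph{Kernel perceptron}
Given a finite labelled set $\TS$, the learner $\Aopt$ minimizes
\[
\sum_{(x,y)\in\TS}\max(-y\,\theta(x),0)
\quad\text{over}\quad
\theta\in\operatorname{span}\{\Phi(x):(x,y)\in\TS\},\quad\|\theta\|=1 .
\]
This is the learner of \citet[\S3.4.2]{kumar}. They write the norm constraint as $\|\theta\|=O(1)$ and normalize to $1$ in their proof. The scale has to be fixed, since positive multiples of a zero-loss model have zero loss.

\paragraph{The teaching problem}
The target is a unit vector
\begin{equation}\label{eq:target}
\theta^*=\sum_{i=1}^l\alpha_i\Phi(a_i),\qquad a_i\in\cX,\qquad \sum_{i=1}^l|\alpha_i|\le C .
\end{equation}
The teacher may use any points of $\R^d$ and any labels.

\begin{definition}[\citealp{kumar}]
A set $\TS$ is an \emph{$\epsilon$-approximate teaching set} for $\theta^*$ if $|\err(\theta^*)-\err(\hat\theta)|\le\epsilon$ for every $\hat\theta\in\Aopt(\TS)$. The least size of such a set is the \emph{$\epsilon$-approximate teaching dimension}, $\epsilon\text{-}TD(\theta^*,\Aopt)$.
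\end{definition}

All our teaching sets consist of doubly labelled points $z_i$ and an anchor $a$:
\begin{equation}\label{eq:ts}
\TS=\{(z_i,1),(z_i,-1)\}_i\cup\{(a,1)\}.
\end{equation}

\section{Teaching Dimension for Gaussian Kernel Perceptron}

We set up the truncation in \S\ref{sec:approx}, prove the main result in \S\ref{sec:error}, and examine its hypotheses in \S\ref{sec:limits}.

\subsection{Gaussian Kernel Approximation}\label{sec:approx}

The functions $e^{-\|x\|^2/2}x^\lambda/\sqrt{\lambda!}$, for $\lambda\in\mathbb{Z}_{\ge0}^d$, form an orthonormal basis of $\cH$ \citep{minh}. Let $P_m$ be the orthogonal projection onto the span of those with $|\lambda|\le m$. Given a parameter $L\ge8$, put
\[
R=\max\{L^2/e^2,\,d\},\qquad s=\lceil e^2R\rceil,\qquad P=P_s,\qquad r=\operatorname{rank}P=\binom{d+s}{d}.
\]
These are the parameters of \citet{kumar} when $L=\log(1/\epsilon)$. We assume $\|x\|^2\le R$ on $\cX$, which is weaker than their condition $\|x\|^2\le2\sqrt R$.

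We need two routine estimates. First, whenever $e^2\|x\|^2\le s$, Chernoff's argument gives
\begin{equation}\label{eq:tail}
\|(I-P_m)\Phi(x)\|^2=e^{-\|x\|^2}\sum_{k>m}\frac{\|x\|^{2k}}{k!}\le e^{-2m}\sum_{k\ge0}\frac{s^k}{k!}=e^{s-2m}.
\end{equation}
In particular, $\|(I-P)\Phi(x)\|\le\tau:=e^{-s/2}$ on $\cX$. Second, the binomial theorem gives $4^{-d}r\le(5/4)^{d+s}$. Since $d\le s/e^2$,
\begin{equation}\label{eq:rank}
r\le5^d(5/4)^s\le e^{s/2}.
\end{equation}

\subsection{Bounding the Error}\label{sec:error}

Let $\TS_{\theta^*}$ be the set \eqref{eq:ts} built on points $z_1,\dots,z_{r-1},a\in\cX$, and write $v_i=P\Phi(z_i)$. The hypotheses are as follows.

\begin{assumption}[Orthogonal classifiers]\label{as:orth}
The vectors $v_1,\dots,v_{r-1}$ are linearly independent and orthogonal to $P\theta^*$, and $(P\theta^*)(a)>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
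$|\ip{v_i}{v_j}|\le\frac1{2(r-1)}$ for $i\ne j$.
\end{assumption}

\begin{assumption}[Bounded anchor coefficient]\label{as:cone}
The coefficient of $\Phi(a)$ in the learner's output is at most $D$.
\end{assumption}

Assumption~\ref{as:orth} is Assumption 3.4.1 of \citet{kumar} together with their sign condition on the anchor. Assumption~\ref{as:smooth} is the condition they impose directly after it. Their bounded cone assumption (3.4.2) supplies the constants $C$ and $D$. It also bounds the learner's other coefficients, and they further require $\cK(a,z_i)=O(\epsilon)$. We need neither of these.

\begin{theorem}\label{thm:close}
Let $\epsilon>0$ and $L\ge\max\{\log(1/\epsilon),\,8,\,\log(2C+6D)\}$. Under Assumptions~\ref{as:orth}--\ref{as:cone}, the learner has a unique output $\hat\theta$ on $\TS_{\theta^*}$, and
\[
\sup_{x\in\R^d}|\hat\theta(x)-\theta^*(x)|\le\|\hat\theta-\theta^*\|\le(2C+6D)\,e^{-s/4}\le\epsilon .
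\]
\end{theorem}

\begin{theorem}\label{thm:main}
Under the same hypotheses, $\TS_{\theta^*}$ is an $\epsilon$-approximate teaching set for every $\cP$, of size at most $2e^{s/2}$. In particular, take the least admissible $L$. If $d\ge2$ and $R=L^2/e^2$, then
\[
\epsilon\text{-}TD(\theta^*,\Aopt)\le d^{O(\log^2(1/\epsilon))}.
\]
\end{theorem}

These are Theorems 3 and 4 of \citet{kumar}, who likewise take $R=L^2/e^2$ when counting examples. Once $\epsilon$ is below a constant, $L=\log(1/\epsilon)$ is admissible, so their final replacement of $\epsilon$ by $\epsilon^2/3$ is allowed but not needed.

We first identify the learner's output. Let $\Pi$ be the orthogonal projection onto the functions that vanish at every $z_i$. Its kernel is the span of the $\Phi(z_i)$.

\begin{lemma}\label{lem:learner}
Suppose that some $g\in\cH$ vanishes at every $z_i$ and has $g(a)>0$. Then the unique output on the set \eqref{eq:ts} is $\hat\theta=\beta\,\Pi\Phi(a)$, where $\beta=1/\|\Pi\Phi(a)\|$ is the coefficient of $\Phi(a)$.
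\end{lemma}

\begin{proof}
The vector $\Pi\Phi(a)$ is nonzero, as $\ip{g}{\Pi\Phi(a)}=g(a)$. It lies in the learner's span, vanishes at the $z_i$, and equals $\|\Pi\Phi(a)\|^2$ at $a$. So the minimum loss is zero. Any minimizer $\hat\theta=\beta\Phi(a)+\sum_i\gamma_i\Phi(z_i)$ therefore vanishes at the $z_i$, whence $\hat\theta=\Pi\hat\theta=\beta\,\Pi\Phi(a)$. The conditions $\hat\theta(a)\ge0$ and $\|\hat\theta\|=1$ determine $\beta$.
\end{proof}

We also note that for unit vectors $v,w$ and $t\ge0$ we have $|1-t|\le\|v-tw\|$, and hence
\begin{equation}\label{eq:ray}
\|v-w\|\le2\|v-tw\|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:close}]
Let $u=P\theta^*/\|P\theta^*\|$. Then $u(z_i)=\ip{u}{v_i}=0$ and $u(a)>0$, so Lemma~\ref{lem:learner} applies. Expand the truncated anchor in the basis $u,v_1,\dots,v_{r-1}$ of the range of $P$:
\begin{equation}\label{eq:expand}
P\Phi(a)=u(a)\,u+\sum_ic_iv_i .
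\end{equation}
Thus the vector $w=\Phi(a)-\sum_ic_i\Phi(z_i)$ has $Pw=u(a)\,u$. Since $\Pi\Phi(a)=\Pi w$ and $\Pi u=u$,
\begin{equation}\label{eq:identity}
\boxed{\;\hat\theta=\beta\,u(a)\,u+\beta\,\Pi(I-P)w.\;}
\end{equation}
The last term has norm at most $\beta\tau(1+\|c\|_1)$. Also $\|\theta^*-P\theta^*\|\le C\tau$ by \eqref{eq:target}. So both $\hat\theta$ and $\theta^*$ are near positive multiples of $u$, and \eqref{eq:ray} gives
\begin{equation}\label{eq:bound}
\|\hat\theta-\theta^*\|\le\|\hat\theta-u\|+\|\theta^*-u\|\le2\beta\tau(1+\|c\|_1)+2C\tau .
\end{equation}
To bound $\|c\|_1$, use $\|v_i\|^2\ge1-\tau^2\ge\frac34$, Assumption~\ref{as:smooth} and Cauchy--Schwarz:
\begin{equation}\label{eq:gram}
\Big\|\sum_ic_iv_i\Big\|^2\ge\frac34\|c\|_2^2-\frac{\|c\|_1^2}{2(r-1)}\ge\frac{\|c\|_1^2}{4(r-1)} .
\end{equation}
The left side is at most $1$, because the two terms on the right of \eqref{eq:expand} are orthogonal. Hence $1+\|c\|_1\le3\sqrt r\le3e^{s/4}$. As $s\ge L^2$ and $L\ge8$, the right side of \eqref{eq:bound} is at most
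\[
(2C+6D)\,e^{-s/4}\le e^{L-L^2/4}\le e^{-L}\le\epsilon .
\]
The pointwise bound follows from $\|\Phi(x)\|=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss is $1$-Lipschitz in $\theta(x)$, so the two risks differ by at most $\epsilon$. By \eqref{eq:rank} there are $2r-1\le2e^{s/2}$ examples, and $s=\lceil L^2\rceil$ when $R=L^2/e^2$.
\end{proof}

\subsection{Limitations of the Smoothness Condition}\label{sec:limits}

The proof of the main result is now complete. However, the hypotheses we inherited have a defect that appears to have gone unnoticed.

\begin{proposition}\label{prop:empty}
With the parameters of \S\ref{sec:approx}, no points $z_1,\dots,z_{r-1}\in\cX$ satisfy Assumption~\ref{as:smooth}.
\end{proposition}

Read literally, then, Theorems~\ref{thm:close} and \ref{thm:main} have no instances, and for small $\epsilon$ neither do the originals. Our argument does have content, because it uses smoothness only to bound $\|c\|_1$. Inequality \eqref{eq:bound} holds for any zeros $z_i\in\cX$ of $u$, and any anchor $a\in\cX$ with $u(a)>0$, for which an expansion \eqref{eq:expand} exists. The $v_i$ may be arbitrarily ill-conditioned.

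\paragraph{Example}
Take $a\ne z_1$ in $\cX$ and $c_1=\ip{P\Phi(a)}{v_1}/\|v_1\|^2$, and let $\theta^*$ be the normalization of $\Phi(a)-c_1\Phi(z_1)$. Then \eqref{eq:expand} holds with the single coefficient $c_1$. So $\|c\|_1\le2$, whichever further zeros of $u$ the teacher adds.

\medskip
It remains to ask whether the bound on the teaching dimension is true for general targets. It is, if the teacher chooses the points differently.

\begin{theorem}\label{thm:free}
Let $d\ge2$ and $0<\epsilon<1$. Let $\theta^*$ be any target \eqref{eq:target}, and let $L\ge\max\{1,\,\log(C/\epsilon),\,\max_i\|a_i\|^2\}$. There is a set of the form \eqref{eq:ts}, with $(d+L)^{O(L)}$ points of $\R^d$, on which the learner's unique output satisfies $\|\hat\theta-\theta^*\|\le\epsilon$. Hence, for every $\cP$,
\[
\epsilon\text{-}TD(\theta^*,\Aopt)\le(d+L)^{O(L)}\le d^{O(L^2)}.
\]
\end{theorem}

In the setting of \citet{kumar} we have $\|a_i\|^2\le2\sqrt R=(2/e)\log(1/\epsilon)$, so $L=O(\log(1/\epsilon))$ is admissible. Their bound therefore holds with none of Assumptions~\ref{as:orth}--\ref{as:cone}. The new teaching points may lie outside $\cX$, and we claim no bound on the learner's coefficients. Both results of this subsection are proved in the appendices.

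\section{Conclusion}

On a teaching set with doubly labelled points and one anchor, the kernel perceptron returns a normalized projection of the anchor's feature vector. This reduces the theorem of \citet{kumar} to one identity and three elementary estimates. With other teaching points, the same description gives their bound without the smoothness condition. That construction is numerically unstable and needs $d\ge2$. We leave open which targets can be taught in norm when $d=1$, or when the learner's coefficients must stay bounded.

\appendix

\section{List of Appendices}

The appendices prove the supplementary results of \S\ref{sec:limits}.
\begin{itemize}
\item Appendix~\ref{app:empty} proves Proposition~\ref{prop:empty}.
\item Appendix~\ref{app:free} proves Theorem~\ref{thm:free}.
\end{itemize}

\section{The Smoothness Condition}\label{app:empty}

\begin{proof}[Proof of Proposition~\ref{prop:empty}]
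The rank of $P_{s-2}$ is at most $r-2$, so $\sum_ic_iP_{s-2}\Phi(z_i)=0$ for some $c\ne0$. By \eqref{eq:tail},
\[
\Big\|\sum_ic_iv_i\Big\|=\Big\|P\sum_ic_i(I-P_{s-2})\Phi(z_i)\Big\|\le e^{2-s/2}\|c\|_1 .
\]
Under Assumption~\ref{as:smooth}, inequality \eqref{eq:gram} holds for every $c$. With \eqref{eq:rank}, it bounds the same norm below by $\frac12e^{-s/4}\|c\|_1$. Hence $e^{s/4}\le2e^2$, which contradicts $s\ge64$.
\end{proof}

\section{Teaching Without the Smoothness Condition}\label{app:free}

We perturb the target to a polynomial $g$ and cluster the teaching points on the zero set of $g$. The perturbation is chosen so that the learner's span nearly contains the target. Passing from clustered points to derivatives is familiar from the flat limit of Gaussian interpolation \citep{schaback}, and \citet{yarotsky} uses the fact that clustered features can approximate distant ones. The shape of $g$ is that of the polynomials in Eisenstein's irreducibility criterion.

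\subsection{Construction of the Teaching Set}

\paragraph{Notation}
Write points as $(x,t)\in\R^{d-1}\times\R$. Multiplying every function by $e^{(\|x\|^2+t^2)/2}$ preserves zeros and signs. It identifies $\cH$ with the space of power series
\[
F=\sum_{\mu,j}F_{\mu,j}\,x^\mu t^j,\qquad \|F\|^2=\sum_{\mu,j}\mu!\,j!\,F_{\mu,j}^2<\infty .
\]
The feature $\Phi(z)$ becomes a positive multiple of $k_z=e^{\ip{z}{\cdot}}$, and $\ip{F}{k_z}=F(z)$. The map $z\mapsto k_z$ is an everywhere convergent power series with values in $\cH$, so it is smooth. Coefficients with a negative index are taken to be zero.

\paragraph{A polynomial near the target}
The kernel is translation invariant, so we may shift all centres $a_i$ by $4\sqrt L$ in the last coordinate. Each then has last coordinate at least $3\sqrt L$ and squared norm at most $25L$. In this appendix, set $s=\lceil25e^2L\rceil$ and $r=\binom{d+s}{d}$.

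For $z=(x,t)$, the terms of $\Phi(z)$ with $j=0$ have squared norm $e^{-t^2}$, which is at most $e^{-9L}$ at each centre. By \eqref{eq:tail}, the same bound holds for the terms of degree above $s$. Deleting both kinds of terms moves $\theta^*$ by at most $\sqrt2\,Ce^{-9L/2}<\epsilon/8$. After an arbitrarily small further change, we obtain a polynomial $p$ with
\[
\deg p\le s,\qquad t\text{ divides }p,\qquad p_{0,1}\ne0,\qquad\|p\|\le1,\qquad\|\theta^*-p\|\le\epsilon/8 .
\]
By Cauchy--Schwarz, $A:=\sum|p_{\mu,j}|\le\sqrt r$.

\paragraph{The perturbation}
Put
\[
\delta=\frac{\epsilon}{8\sqrt d},\qquad B=\Big\lceil\frac{(d+s)^s}{\delta}\Big\rceil,\qquad n=B^6,\qquad N=n^2,\qquad\eta=\frac{\delta}{\sqrt{N!}} .
\]
Since $s!\,r\le(d+s)^s$, the integer $B$ is at least each of $8$, $d$, $s$, $A+1$ and $s!\,r/\delta$. For $m\in\{n,N\}$, the bound $\binom{2m}{m}\ge2^m$ gives
\begin{equation}\label{eq:fact}
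\frac{m!}{\sqrt{(2m-2s)!}}\le(2m)^s\,2^{-m/2}\le2^{-m/4},
\end{equation}
where the last step uses $s\le m^{1/6}$ and $m\ge8^6$. Define
\[
\tilde p=p-\frac{\delta\,t^n}{\sqrt{n!}},\qquad g=\tilde p-\eta\sum_{i=1}^{d-1}x_i^N .
\]
Then $\|g-p\|=\delta\sqrt d=\epsilon/8$. We have $g(0)=0$ and $\partial_tg(0)=p_{0,1}\ne0$. So near the origin the zero set of $g$ is an analytic graph $t=\varphi(x)$, with $\varphi(0)=0$.

\paragraph{The teaching points}
Let
\[
\Lambda=\big\{\mu\in\mathbb{Z}_{\ge0}^{d-1}:\ \mu_i\le4nN\text{ and }|\mu|-\mu_i\le s\text{ for some }i\big\}.
\]
This set is closed under decreasing coordinates, and $|\Lambda|\le dr(4nN+1)=B^{O(1)}=(d+L)^{O(L)}$. For small $\rho>0$, take
\[
z_\mu=(\rho\mu,\varphi(\rho\mu))\quad(\mu\in\Lambda),\qquad a=(0,\ \rho\operatorname{sign}p_{0,1}).
\]
Then $g(z_\mu)=0$ and $g(a)>0$, so Lemma~\ref{lem:learner} applies.

\subsection{Proof of Theorem~\ref{thm:free}}

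The next lemma will show that $p$ is close to the learner's span.

\begin{lemma}\label{lem:division}
Suppose that $\|F\|\le1$, that $F_{0,1}=0$, and that the Taylor coefficient of $x^\mu$ in $F(x,\varphi(x))$ is zero for every $\mu\in\Lambda$. Then $|\ip{F}{p}|\le\delta$.
\end{lemma}

\begin{proof}
Near the origin, $g$ equals $t-\varphi(x)$ times a nonvanishing analytic function. So $F(x,t)-F(x,\varphi(x))=Qg$ for some analytic $Q$, and
\begin{equation}\label{eq:div}
F_{\mu,j}=(Qg)_{\mu,j}\qquad\text{for all }\mu\in\Lambda,\ j\ge0 .
\end{equation}
In particular $0=F_{0,1}=Q_{0,0}\,p_{0,1}$, so $Q_{0,0}=0$. We show that all coefficients of $Q$ of degree at most $s$ are small, using $|F_{\mu,j}|\le1/\sqrt{\mu!\,j!}$ throughout.

\emph{Coefficients with $\mu\ne0$.} Fix $i<d$. We claim that
\begin{equation}\label{eq:claim}
\eta\,|Q_{\mu,j}|\le\frac2{\sqrt{(\mu_i+N)!\,j!}}
\qquad\text{if }\ |\mu|-\mu_i\le s,\quad j\le3n,\quad\mu_i+(j+1)N\le4nN .
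\end{equation}
For such indices $\mu+Ne_i\in\Lambda$, where $e_i$ is the $i$th unit vector. The terms $x_{i'}^N$ of $g$ with $i'\ne i$ do not contribute to that coefficient, because $\mu_{i'}\le s<N$. So \eqref{eq:div} reads
\[
\eta\,Q_{\mu,j}=-F_{\mu+Ne_i,\,j}+\sum_{\nu,k}\tilde p_{\nu,k}\,Q_{\mu+Ne_i-\nu,\,j-k}.
\]
The first term is at most $1/\sqrt{(\mu_i+N)!\,j!}$ in absolute value. For the sum we use induction on $j$. Its terms have $k\ge1$ and $|\nu|\le s$, so it vanishes for $j=0$, and otherwise its indices again satisfy the conditions in \eqref{eq:claim}. Since $\sum|\tilde p_{\nu,k}|\le B$ and $1/\eta\le B\sqrt{N!}$, the absolute value of the sum, multiplied by $\sqrt{(\mu_i+N)!\,j!}$, is at most
\[
2B^2\sqrt{\frac{j!\,N!\,(\mu_i+N)!}{(\mu_i+2N-2s)!}}
\le2B^2\sqrt{(3n)!}\,\frac{N!}{\sqrt{(2N-2s)!}}
\le n\,(3n)^{3n/2}\,2^{-n^2/4}\le1 .
\]
Here we used that the first expression decreases in $\mu_i$, then \eqref{eq:fact}, and then $n\ge8^6$. This proves \eqref{eq:claim}. If $\mu\ne0$ and $|\mu|+j\le s$, choosing $i$ with $\mu_i\ge1$ gives $|Q_{\mu,j}|\le2/(\delta\sqrt N)$.

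\emph{Coefficients with $\mu=0$.} Write $q_j=Q_{0,j}$. By \eqref{eq:claim}, $|q_j|\le2B/\sqrt{j!}$ for $j\le3n$. The coefficient of $t^{j+n}$ in \eqref{eq:div} gives
\[
\frac{\delta}{\sqrt{n!}}\,q_j=-F_{0,\,j+n}+\sum_{k=1}^sp_{0,k}\,q_{j+n-k}.
\]
We apply this twice. If $|j-n|\le s$, the indices $j+n$ and $j+n-k$ lie in $[2n-2s,3n]$. So by \eqref{eq:fact},
\[
|q_j|\le\frac{B\sqrt{n!}\,(1+2B^2)}{\sqrt{(2n-2s)!}}\le\frac{3B^3\,2^{-n/4}}{\sqrt{n!}} .
\]
If $1\le j\le s$, this new bound applies to every $q_{j+n-k}$. Hence $\delta|q_j|\le n^{-1/2}+3B^42^{-n/4}\le2n^{-1/2}$.

\emph{The inner product.} Every coefficient of $Q$ of degree at most $s$ is thus at most $2/(\delta\sqrt n)$ in absolute value. In these degrees $F$ agrees with $Qp$, by \eqref{eq:div}, so its coefficients there are at most $2A/(\delta\sqrt n)$ in absolute value. Therefore
\[
|\ip{F}{p}|\le s!\,A\cdot\frac{2A}{\delta\sqrt n}\le\frac{2B}{\sqrt n}=\frac2{B^2}\le\delta .\qedhere
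\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $V_\rho$ be the learner's span, that is, the span of $k_a$ and the $k_{z_\mu}$. It contains $(k_a-k_0)/\rho$, since $z_0=0$. For each $\mu\in\Lambda$, it also contains the order-$\mu$ forward difference quotient of $x\mapsto k_{(x,\varphi(x))}$ at $0$ with step $\rho$, since $\Lambda$ is closed under decreasing coordinates.

As $\rho\to0$, these finitely many vectors converge in norm to the corresponding derivatives. Let $V_0$ be the span of the limits. Every unit vector orthogonal to $V_0$ satisfies the hypotheses of Lemma~\ref{lem:division}, so $\dist(p,V_0)\le\delta<\epsilon/8$. Each vector of $V_0$ is a limit of vectors of $V_\rho$, so we can fix $\rho$ small enough that $\dist(p,V_\rho)\le\epsilon/8$.

By Lemma~\ref{lem:learner}, $V_\rho$ is the orthogonal sum of $\R\hat\theta$ and the span of the $k_{z_\mu}$. The vector $g$ is orthogonal to the second summand, and $\ip{g}{\hat\theta}=\beta\ip{g}{\Phi(a)}>0$. So the orthogonal projection $g'$ of $g$ onto $V_\rho$ is a positive multiple of $\hat\theta$. Moreover,
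\[
\|\theta^*-g'\|\le\dist(\theta^*,V_\rho)+\|\theta^*-g\|\le\frac\epsilon4+\frac\epsilon4 .
\]
Now \eqref{eq:ray} gives $\|\theta^*-\hat\theta\|\le\epsilon$. The set has $2|\Lambda|+1=(d+L)^{O(L)}$ examples, and the bound on the risk follows as in Theorem~\ref{thm:main}.
\end{proof}

\end{document}
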